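# A short proof of the equivalence of finite and infinite horizon turnpike properties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grüne, Kellett and Weller proved that the robust turnpike properties of an undiscounted discrete time optimal control problem on finite and infinite horizons are equivalent, provided the optimal value functions are uniformly bounded on bounded sets and trajectories of bounded cost stay bounded. We give a simpler proof under the same assumptions, in which one direction is merely a passage to the limit. We also give a short proof of their quantitative version under its original assumptions. For discounted problems, we prove the equivalence under their assumptions when the finite horizon property is required only for sufficiently long horizons. An example shows that it fails without this restriction.

**Keywords:** turnpike property, finite horizon, infinite horizon, discounted optimal control

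## 1 Introduction

An optimal control problem has the turnpike property if its optimal or near optimal trajectories are close to an equilibrium at all but a bounded number of times. The notion comes from mathematical economics and is now a standard tool in model predictive control; see the survey [1].

The property can be formulated on finite and on infinite horizons, and it is natural to ask whether one formulation determines the other. For a class of problems on compact state spaces, Zaslavski [5] derived a finite horizon turnpike property from an asymptotic one. Grüne, Kellett and Weller [3] proved an equivalence which needs no compactness, continuity or controllability. Their main result, [3, Theorem 3.4], concerns undiscounted problems. It is accompanied by a discounted version, [3, Theorem 4.4], and a quantitative version, [3, Theorem 5.5].

The proof in [3] is the only earlier proof of the main result known to us. In each direction it confines the trajectory to a bounded set, bounds the value function on that set, splits the cost into a head and a tail, and converts between the finite and the infinite horizon optimal value. We instead group trajectories by their cost. The implication from finite to infinite horizon then needs no confinement, tail estimate or splitting: if a series has sum less than $\Theta$, then arbitrarily late partial sums are less than $\Theta$, too. In particular, one of the two assumptions is superfluous for this implication. The converse takes one concatenation.

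This concatenation is the one used in [3]. Working with cost bounds is also an established idea, found in Gale's good programs [2] and in the turnpike notions of Grüne and Müller [4]. Our contribution is the shorter argument that results. No theorem from the literature is used.

Section 2 fixes the notation, and Section 3 contains the complete proof of the main theorem. Sections 4 and 5 treat the two variants by means of a single dynamic programming lemma. In Section 4 we also show that one implication of the discounted theorem is false as stated in [3], so that we can only prove it in a corrected form. Section 5 proves the quantitative theorem in full, and Section 6 summarizes the results. All references to statements in [3] are to the version of October 27, 2016.

## 2 Setting and preliminaries

Let $X$ and $U$ be metric spaces, let $d$ be the metric of $X$, and let $\mathbb X\subseteq X$ and $\mathbb U\subseteq U$ be constraint sets. We are given dynamics $f:X\times U\to X$, a stage cost $\ell:X\times U\to\mathbb R$ and a discount factor $\beta\in(0,1]$. We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$.

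A *trajectory of length* $N\in\mathbb N\cup\{\infty\}$ consists of states $x(k)\in\mathbb X$ and controls $u(k)\in\mathbb U$ with

$$x(0)=x_0,\qquad x(k+1)=f(x(k),u(k))\quad\text{for }0\le k<N.$$

As in [3], trajectories of every length are assumed to exist from each $x_0\in\mathbb X$. The cost of a trajectory and the optimal value are

$$J_N(x_0,u)=\sum_{k=0}^{N-1}\beta^k\ell(x(k),u(k)),\qquad V_N(x_0)=\inf_u J_N(x_0,u),$$

where the infimum runs over the trajectories of length $N$ from $x_0$. We set $J_0=V_0=0$. A trajectory of length $N$ is *$\delta$-optimal* if $J_N(x_0,u)\le V_N(x_0)+\delta$.

We read $J_\infty$ as the upper limit of the partial sums. By definition, therefore,

$$J_\infty(x_0,u)<\Theta\quad\Longrightarrow\quad J_N(x_0,u)<\Theta\ \text{ for infinitely many }N\in\mathbb N. \tag{2.1}$$

All proofs remain unchanged if one takes the lower limit, or admits only controls for which the limit exists.

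Throughout, an equilibrium $x^e\in\mathbb X$ is fixed. For $\varepsilon>0$ and a trajectory of length at least $M\in\mathbb N\cup\{\infty\}$, we count the times spent away from $x^e$ by

$$Q_\varepsilon(x,M)=\#\{k\in\mathbb N_0 \mid k\le M,\ d(x(k),x^e)\ge\varepsilon\}.$$

## 3 The undiscounted case

Let $\beta=1$. The following definitions and assumptions are those of [3, Section 3].

**Definition 3.1** (finite horizon turnpike property). The problem has the *finite horizon robust turnpike property* if, for all $\delta,\varepsilon>0$ and every bounded $\mathbb X_b\subseteq\mathbb X$, the numbers $Q_\varepsilon(x,N)$ have a common finite bound over all $N\in\mathbb N$ and all $\delta$-optimal trajectories of length $N$ starting in $\mathbb X_b$.

**Definition 3.2** (infinite horizon turnpike property). The problem has the *infinite horizon robust turnpike property* if, for all $\delta,\varepsilon>0$ and every bounded $\mathbb X_b\subseteq\mathbb X$, the numbers $Q_\varepsilon(x,\infty)$ have a common finite bound over all $\delta$-optimal infinite trajectories starting in $\mathbb X_b$.

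**Assumption 3.3.**

- (i) For every bounded $\mathbb X_b\subseteq\mathbb X$ there is $C>0$ with $|V_N|\le C$ on $\mathbb X_b$ for all $N\in\mathbb N\cup\{\infty\}$.
- (ii) For every $\Theta>0$, some bounded set $\mathbb X_\Theta\subseteq\mathbb X$ contains all states of all finite and infinite trajectories of cost at most $\Theta$.

**Theorem 3.4** ([3, Theorem 3.4]). *Let $\beta=1$. Under Assumption 3.3, the properties in Definitions 3.1 and 3.2 are equivalent.*

**Proof.** Fix $\varepsilon$ and $\mathbb X_b$. For $\Theta>0$, consider the trajectories which start in $\mathbb X_b$ and cost less than $\Theta$. Let $F(\Theta)$ be the supremum of $Q_\varepsilon(x,N)$ over the finite ones, $N$ being the length, and let $I(\Theta)$ be the supremum of $Q_\varepsilon(x,\infty)$ over the infinite ones. Here $\sup\emptyset=0$.

With $C$ from (i), a $\delta$-optimal trajectory from $\mathbb X_b$ costs at most $C+\delta$, and one that costs less than $\Theta$ is $(\Theta+C)$-optimal. So Definition 3.1 says that $F(\Theta)<\infty$ for all $\Theta$, and Definition 3.2 says the same of $I$. Using (i), choose $C_\Theta>0$ with $V_\infty<C_\Theta$ on $\mathbb X_\Theta$. It suffices to show

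$$I(\Theta)\le F(\Theta)\le I(\Theta+C_\Theta). \tag{3.1}$$

If an infinite trajectory from $\mathbb X_b$ costs less than $\Theta$, then (2.1) gives $Q_\varepsilon(x,N)\le F(\Theta)$ for infinitely many $N$. Letting $N\to\infty$ proves the first inequality.

If a finite trajectory from $\mathbb X_b$ costs less than $\Theta$, then it ends in $\mathbb X_\Theta$, so we can append an infinite trajectory of cost less than $C_\Theta$. This does not decrease the count, which proves the second inequality. $\square$

**Remark 3.5.** The first inequality in (3.1) uses no assumption. Hence Definition 3.1 implies Definition 3.2 under Assumption 3.3(i) alone.

The one remaining use of Assumption 3.3(ii) cannot be removed, as the following example shows.

**Example 3.6.** Let $\mathbb X=\mathbb U=\mathbb N_0$, $x^e=0$, $f(0,u)=u$ and $\ell(0,u)=0$. From $x\ge1$ the system moves to $x+1$ at no cost, unless $x+1$ is a power of two, in which case it moves to $0$ at cost $x$. Then $0\le V_N(x)\le2x$, so (i) holds.

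On an infinite trajectory, each run of nonzero states ends with a payment at least as large as its length. Thus $Q_\varepsilon(x,\infty)\le J_\infty(x_0,u)$, and Definition 3.2 holds. But the trajectory of length $N$ with $x_0=0$ and $u(0)=2^N$ has cost $0$ and $Q_1(x,N)=N$, so Definition 3.1 fails.

## 4 The discounted case

Now let $\beta\in(0,1)$. The definitions in this case involve only small $\delta$, so near optimality cannot be replaced by a cost bound. Part (a) of the next definition is [3, Definition 4.1]. Part (b) is the weaker form for which the equivalence is true.

**Definition 4.1** (finite horizon turnpike property).

- (a) The problem has the *finite horizon near optimal approximate turnpike property* if for every $\varepsilon>0$ and every bounded $\mathbb X_b\subseteq\mathbb X$ there is $C>0$ as follows. For each $M\in\mathbb N$ there is $\delta>0$ such that $Q_\varepsilon(x,M)\le C$ for all $\delta$-optimal trajectories from $\mathbb X_b$ of finite length $N\ge M$.
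- (b) It has this property *for long horizons* if the bound is required only for $N\ge N_1$, where $N_1\ge M$ is chosen together with $\delta$.

**Definition 4.2** (infinite horizon turnpike property). The problem has the *infinite horizon near optimal approximate turnpike property* if for every $\varepsilon>0$ and every bounded $\mathbb X_b\subseteq\mathbb X$ there is $C>0$ as follows. For each $M\in\mathbb N$ there is $\delta>0$ such that $Q_\varepsilon(x,M)\le C$ for all $\delta$-optimal infinite trajectories from $\mathbb X_b$.

**Assumption 4.3.**

- (i) As $N\to\infty$, $|V_N-V_\infty|\to0$ uniformly on every bounded subset of $\mathbb X$.
- (ii) For every $\eta>0$ and every bounded $\mathbb X_b\subseteq\mathbb X$ there is $N_0\in\mathbb N$ as follows. For each integer $m\ge N_0$ there is $\tilde\delta>0$ such that all $\tilde\delta$-optimal trajectories from $\mathbb X_b$ of length at least $m$ satisfy $\beta^m|V_n(x(m))|\le\eta$ for all $n\in\mathbb N\cup\{\infty\}$.

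This is [3, Assumption 4.3], where the unquantified $\delta$ is read as $\tilde\delta$.

The following form of the dynamic programming principle describes the effect of changing the horizon while keeping the first $m$ steps. We will use it again in Section 5.

**Lemma 4.4.** *Let $\beta\in(0,1]$, $m\in\mathbb N_0$ and $N,N'\in\mathbb N\cup\{\infty\}$ with $N,N'\ge m$. For a $\delta$-optimal trajectory of length $N$, put*

$$\Delta=V_N(x_0)-V_{N'}(x_0)+\beta^m\big(V_{N'-m}(x(m))-V_{N-m}(x(m))\big),$$

*and suppose the four values are finite. Then for every $\delta'>\delta+\Delta$ there is a $\delta'$-optimal trajectory of length $N'$ with the same states $x(0),\dots,x(m)$.*

**Proof.** For $L\in\{N,N'\}$, consider the trajectories of length $L$ which share their first $m$ steps with the given one. The infimum of their costs is $W_L=J_m(x_0,u)+\beta^mV_{L-m}(x(m))$. Since $W_N\le J_N(x_0,u)\le V_N(x_0)+\delta$, we obtain

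$$W_{N'}-V_{N'}(x_0)=W_N-V_N(x_0)+\Delta\le\delta+\Delta<\delta'.\qquad\square$$

**Theorem 4.5.** *Let $\beta\in(0,1)$. Under Assumption 4.3, the properties in Definitions 4.1(b) and 4.2 are equivalent, with the same constants $C$. In particular, Definition 4.1(a) implies Definition 4.2.*

**Proof.** Fix $\varepsilon$, $\mathbb X_b$ and $M$.

"Definition 4.1(b) $\Rightarrow$ Definition 4.2": Take $C$, $\delta$ and $N_1$ from Definition 4.1(b), and consider a $\delta/2$-optimal infinite trajectory from $\mathbb X_b$. By (2.1) and Assumption 4.3(i), some $N\ge N_1$ satisfies

$$J_N(x_0,u)<V_\infty(x_0)+3\delta/4\le V_N(x_0)+\delta.$$

Hence $Q_\varepsilon(x,M)\le C$.

"Definition 4.2 $\Rightarrow$ Definition 4.1(b)": Let $C$ and $\delta'$ be the constants from Definition 4.2, and put $\eta=\delta'/5$. Take $N_0$ from Assumption 4.3(ii). Choose $m\ge\max\{M,N_0\}$ such that $|V_N-V_\infty|\le\eta$ on $\mathbb X_b$ for all $N\ge m$. With the corresponding $\tilde\delta$, put $\delta=\min\{\eta,\tilde\delta\}$.

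Apply Lemma 4.4 with $N'=\infty$ to a $\delta$-optimal trajectory from $\mathbb X_b$ of finite length $N\ge N_1:=m$. We have $\Delta\le3\eta$, so $\delta+\Delta<\delta'$. The trajectory therefore agrees up to time $m\ge M$ with a $\delta'$-optimal infinite one, and $Q_\varepsilon(x,M)\le C$. $\square$

In [3, Theorem 4.4] the equivalence is asserted for Definition 4.1(a). The last step of the proof there covers the short horizons by enlarging $C$ to at least the horizon threshold. That threshold depends on $M$, whereas $C$ must not. The next example shows that the step cannot be repaired under Assumption 4.3.

**Example 4.6.** Let $\beta\in(0,1)$. For $n\in\mathbb N_0$, put $s_n=1+\frac1{n+1}$ if $n$ is a perfect square and $s_n=\frac1{n+1}$ otherwise. Let $X=\mathbb X=\{0\}\cup\{s_n\mid n\in\mathbb N_0\}\subset\mathbb R$ and $U=\mathbb U=\{0,1\}$. For $n\ge1$, the control $1$ makes the system *descend*:

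$$f(s_n,1)=s_{n-1},\qquad \ell(s_n,1)=1-\beta+(\beta/2)^n.$$

In all other cases with $x\neq0$, the system *jumps* to $0$ at cost $1$. At $0$ it stays at no cost, and $x^e=0$ is the only equilibrium. Since $0\le\ell\le1$, we have $|V_N|\le1/(1-\beta)$ and $|V_N-V_\infty|\le\beta^N/(1-\beta)$. So Assumption 4.3 holds.

Starting from $s_n$, the cost of $p\le n$ descents is

$$1-\beta^p+(\beta/2)^n(2^p-1), \tag{4.1}$$

and a subsequent jump adds $\beta^p$.

*Definition 4.2 holds with $C=1$.* Every infinite trajectory from $s_n$ jumps eventually. By (4.1), $V_\infty(s_n)=1$, and descending at all costs at least $(\beta/2)^n$ more than this. Given $\varepsilon$ and $M$, choose $n_0\ge M$ such that for each $n>n_0$ at most one of $s_n,\dots,s_{n-M}$ is at least $\varepsilon$. This is possible because the gaps between squares tend to infinity and $s_n\to0$ along the nonsquares.

Take $0<\delta<(\beta/2)^{n_0}$. For $n\le n_0$, a $\delta$-optimal infinite trajectory from $s_n$ jumps at once, so $Q_\varepsilon(x,M)\le1$. The same bound holds for every trajectory from $s_n$ with $n>n_0$, and trivially for those from $0$.

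*Definition 4.1(a) fails.* Start from $s_N$ with horizon $N$. By (4.1), a trajectory which jumps costs at least $1$, while $N$ descents cost $1-(\beta/2)^N$. Descending throughout is therefore optimal, and it gives $Q_1(x,N)=\lfloor\sqrt N\rfloor+1$. Taking $M=N\to\infty$, we see that no constant $C$ works for $\varepsilon=1$ and the bounded set $\mathbb X_b=\mathbb X\setminus\{0\}$.

## 5 Turnpike with transient estimates

We return to $\beta=1$ and use the usual comparison functions. The class $\mathcal K$ consists of the continuous, strictly increasing functions $[0,\infty)\to[0,\infty)$ vanishing at $0$. A continuous function $\phi:[0,\infty)^2\to[0,\infty)$ is in $\mathcal{KL}$ if $\phi(\cdot,t)\in\mathcal K$ for all $t$ and $\phi(r,\cdot)$ decreases strictly to $0$ for all $r>0$. The class $\mathcal L$ consists of the sequences on $\mathbb N_0$ which decrease strictly to $0$.

**Definition 5.1** (finite horizon). The problem has the *finite horizon robust $\mathcal{KL}$-turnpike property* if every bounded $\mathbb X_b\subseteq\mathbb X$ admits $\phi\in\mathcal{KL}$, $\omega\in\mathcal K$ and $\gamma\in\mathcal L$ as follows. For all $\delta>0$ and $N\in\mathbb N$, each $\delta$-optimal trajectory of length $N$ from $\mathbb X_b$ satisfies

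$$d(x(k),x^e)\le\phi(d(x_0,x^e),k)+\omega\big(\delta+\gamma(N)+\gamma(N-j)\big),\qquad0\le k\le j\le N. \tag{5.1}$$

**Definition 5.2** (infinite horizon). The problem has the *infinite horizon robust $\mathcal{KL}$-turnpike property* if every bounded $\mathbb X_b\subseteq\mathbb X$ admits $\phi\in\mathcal{KL}$ and $\omega\in\mathcal K$ as follows. For all $\delta>0$, each $\delta$-optimal infinite trajectory from $\mathbb X_b$ satisfies

$$d(x(k),x^e)\le\phi(d(x_0,x^e),k)+\omega(\delta),\qquad k\in\mathbb N_0. \tag{5.2}$$

**Assumption 5.3.** There is $K\in\mathbb R$ such that the functions $E_N=V_\infty-V_N+K$ have the following property. For every bounded subset of $\mathbb X$ there is $\rho\in\mathcal L$ with $|E_N|\le\rho(N)$ on that set for all $N\in\mathbb N$.

If $V_\infty$ is bounded on bounded sets, then enlarging $\rho(0)$ makes this bound valid for $N=0$ as well. We do so below.

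**Theorem 5.4** ([3, Theorem 5.5]). *Let $\beta=1$, let $|V_\infty|$ be bounded on bounded sets, and let Assumptions 3.3(ii) and 5.3 hold. Then the properties in Definitions 5.1 and 5.2 are equivalent.*

**Proof.** Fix $\mathbb X_b$. We use Lemma 4.4 with $m=k$ to pass between a finite horizon $N\ge k$ and the infinite horizon. In either direction $K$ cancels, and

$$|\Delta|=|E_{N-k}(x(k))-E_N(x_0)|. \tag{5.3}$$

"Definition 5.1 $\Rightarrow$ Definition 5.2": Fix a $\delta$-optimal infinite trajectory from $\mathbb X_b$, a time $k$ and $\delta'>\delta$. The quantity (5.3) tends to $0$ as $N\to\infty$. So for all large $N$, the states $x(0),\dots,x(k)$ begin a $\delta'$-optimal trajectory of length $N$. Apply (5.1) to it with $j=k$. Letting $N\to\infty$ and then $\delta'\downarrow\delta$ gives (5.2).

"Definition 5.2 $\Rightarrow$ Definition 5.1": By the bound on $V_\infty$ and Assumption 5.3, there is $C>0$ with $V_N\le C$ on $\mathbb X_b$ for all $N$. A $\delta$-optimal trajectory of length $N$ from $\mathbb X_b$ thus costs at most $C+\delta$. Let $\gamma$ be the sequence $\rho$ of Assumption 5.3 for the set $\mathbb X_{C+2}$.

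If $\delta\le2$, the trajectory lies in $\mathbb X_{C+2}$, so (5.3) is at most $\gamma(N)+\gamma(N-j)$ for $k\le j\le N$. By the lemma, $x(k)$ satisfies (5.2) with any $\delta'>\delta+\gamma(N)+\gamma(N-j)$ in place of $\delta$. Continuity of $\omega$ gives (5.1).

If $n<\delta\le n+1$ with an integer $n\ge2$, the trajectory lies in $\mathbb X_{C+n+1}$. This set is contained in a ball of some radius $r_n>0$ around $x^e$. Replace $\omega$ by

$$\tilde\omega(s)=\omega(s)+\sum_{n\ge2}r_n\max\{0,\,s-n+1\}.$$

The sum is locally finite, so $\tilde\omega\in\mathcal K$. Moreover $d(x(k),x^e)\le r_n\le\tilde\omega(\delta)$. Since $\tilde\omega\ge\omega$, inequality (5.1) holds with $\tilde\omega$ for all $\delta>0$. $\square$

Treating large $\delta$ separately ensures that $\gamma$ does not depend on $\delta$, a point which is not discussed in [3].

## 6 Conclusions

Under Assumption 3.3, the equivalence theorem of Grüne, Kellett and Weller for undiscounted problems reduces to the two inequalities (3.1). The first follows from the definition of an infinite sum and the second from one concatenation. The boundedness of trajectories is needed only for the second, and there it cannot be dropped.

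One dynamic programming lemma then gives the quantitative version under its original assumptions. Under Assumption 4.3 it also gives the discounted version for long horizons. Example 4.6 shows that the discounted equivalence does not extend to all horizons $N\ge M$.

## References

[1] T. Faulwasser and L. Grüne, *Turnpike properties in optimal control: an overview of discrete-time and continuous-time results*, arXiv:2011.13670, 2020.

[2] D. Gale, *On optimal development in a multi-sector economy*, Rev. Econom. Stud., 34 (1967), pp. 1–18.

[3] L. Grüne, C. M. Kellett, and S. R. Weller, *On the relation between turnpike properties for finite and infinite horizon optimal control problems*, preprint, University of Bayreuth, October 27, 2016, epub.uni-bayreuth.de/3024. Revised version in J. Optim. Theory Appl., 173 (2017), pp. 727–745.

[4] L. Grüne and M. A. Müller, *On the relation between strict dissipativity and the turnpike property*, Syst. Contr. Lett., 90 (2016), pp. 45–53.

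[5] A. J. Zaslavski, *Turnpike properties of approximate solutions of nonconcave discrete-time optimal control problems*, J. Convex Anal., 21 (2014), pp. 681–701.
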